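# Characterizing the Perplexity of Local and Global Attention in Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models often reach lower perplexity when some attention heads are confined to a short window. Existing theory explains this by comparing classes of recognizable languages, which does not say how much perplexity is gained, or on which data. We determine the gain. For every stationary finite-state source, we give an exact and computable formula for the best long-context loss of fixed-precision transformers with exact attention sums. The formula is a function of the reach of the local heads and the number of global layers, and it allows arbitrary positional encodings.

We also identify what a short window supplies: it forgets. Global attention can be run backward from its final cache. Hence, on every stationary source and at any depth, attention with a sublinear cache can exploit only information that the past shares with the future. On Markov sources with positive transitions, windows of size $k$ with an $M$-bit cache improve on the short heads by at most $O((M+1)/k)$ bits per token, and this is tight. For generic such sources, closing the remaining gap requires a cache as large as the optimally compressed text of the whole window.

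## 1 Introduction

Many transformer language models combine global attention over the whole prefix with local attention over a sliding window. Windows save computation, but they can also lower perplexity (Child et al., 2019; Beltagy et al., 2020). In the experiments of Li and Cotterell (2026), the best hybrid uses a window of one token, and the benefit fades as the window grows.

Li and Cotterell (2025, 2026) explain this through temporal logic. In their fixed-precision model, a local head adds an operator that global heads cannot define. That account leaves the original observation open in three ways. A separation between language classes does not quantify a difference in loss. The advantage of a unit window over larger ones disappears once modular position information is available. And the theory does not rank the windows larger than one.

We study the loss directly and prove three results.

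1. **An exact formula** (Theorem 4.1). For every finite-state source, the best long-context loss with local reach $R$ and $G$ global layers is an explicit conditional entropy $H_{R,G}$. No positional encoding improves on it, and an ultimately periodic one suffices to approach it.
2. **A bound for every stationary source** (Theorem 4.3). If the cache of the wide heads is sublinear in their window, predictions are asymptotically limited to the intersection of two σ-algebras: the past, and the future that starts $R$ tokens ago. The depth may grow arbitrarily with the length.
3. **A law for the window size** (Theorem 4.4). On positive Markov sources that the short heads do not already predict optimally, the best gain from windows of size $k$ with an $M$-bit cache is $\Theta(\min(1,M/k))$. Generically, optimal prediction has a sharp threshold where $M/k$ equals the entropy rate.

Earlier analyses of long contexts rely on continuity. A single token has vanishing influence on a fixed smooth transformer (Hahn, 2020), and under stationarity assumptions such a model degenerates to a first-order Markov chain (Xu and Fang, 2026); see Blumer et al. (2026) for the long-run behavior of hybrids. Continuity arguments do not apply to rounded activations, which can compare counts exactly (Yang et al., 2025). Indeed, the degeneration is false for such models (§2.3.2). Our lower bounds assume no continuity.

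The closest precursor of our formula is the decision procedure of Yang et al. (2026) for the regular languages in C-RASP, which repeatedly separates automaton states by bounded counters. We adapt that refinement to periodic counters and prove that it governs the average case, for hidden states and arbitrary encodings. The idea that a reversible machine must accumulate memory goes back to Landauer (1961). Nayak (1999) turned it into an entropy argument for quantum automata, and MacKay et al. (2018) applied it to reversible recurrent networks. We show that a stack of attention layers is such a machine, and we derive the consequences for prediction.

## 2 Sources

This section defines the quantity that will turn out to be the optimal loss. It depends only on the source.

### 2.1 Preliminaries

**Sources and Loss.** A **source** is a stationary process $(X_n)_{n\in\mathbb Z}$ over a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. We write $X_{i:j}=X_i\cdots X_j$, take logarithms to base 2, and set
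$$H_R=H(X_1\mid X_{-R:0}).$$
Thus $H_0$ is the loss of the best bigram model, and $H_\infty=\lim_R H_R$ is the entropy rate. A language model maps $X_{1:n}$ to a distribution $p_n$ on $\Sigma$. Its **loss** at length $N$ is
$$\mathcal L_N=\frac1N\sum_{n=1}^N\mathbb E\bigl[-\log p_n(X_{n+1})\bigr],$$
and its perplexity is $2^{\mathcal L_N}$. Every term of the sum is at least $H_\infty$.

**Finite-State Sources.** Take a finite graph whose edges $e=(z,a,z')$ carry a token $a$ and a positive probability. The probabilities leaving each state sum to one. Fix a stationary distribution $\pi$ of full support, and let $E_n=(Z_{n-1},X_n,Z_n)$ be the stationary walk. Its tokens form a **finite-state source**. Every stationary hidden Markov model has this form.

The graph is a disjoint union of strongly connected components. We call their cyclic classes **phases**. All edges leaving a phase $c$ enter a single phase, written $c+1$, and $c\mapsto c+1$ is a bijection.

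Given $R\ge0$, the **$R$-expansion** replaces $Z_n$ by $(Z_n,X_{n-R+1:n})$, keeping the values of positive probability. It presents the same source, and its edge $E_n$ determines $X_{n-R:n}$. Once $R$ is fixed, states, edges and phases refer to this expansion.

### 2.2 Potentials

A **labeling** is a function on edges. We use labelings to describe what a model knows about the current edge.

**Definition 2.1.** A **potential** for a labeling $\lambda$ is a periodic sequence $(g_i)_{i\in\mathbb Z}$ of integer-valued functions on states such that, for each $i$,
$$g_i(z')-g_{i-1}(z)\quad\text{depends only on }\lambda(z,a,z').$$
Write $z\equiv_\lambda y$ if $g_0(z)=g_0(y)$ for every potential, and let $[z]_\lambda$ be the class of $z$.

A shifted potential is again a potential, so every $g_i$ is constant on these classes. Potentials are the quantities that a model can track by adding up increments that it already sees. Starting from what the local heads see, define
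$$\lambda_0(E_n)=\bigl(X_{n-R:n},\ \text{phase of }Z_{n-1}\bigr),\qquad
\lambda_{j+1}(E_n)=\bigl(\lambda_j(E_n),\ [Z_{n-1}]_{\lambda_j}\bigr).$$
For $G\ge1$, set
$$H_{R,G}=H\bigl(X_1\mid\lambda_G(E_0)\bigr).$$

**Proposition 2.2.** *If the $R$-expansion has $\nu$ states, the partitions of the edges induced by the $\lambda_j$ stabilize within $\nu$ steps. They are computable in time polynomial in the size of the expansion.*

*Proof.* See §B.1. ∎

### 2.3 Three Families of Sources

#### 2.3.1 Synchronizing Sources

Call a finite-state source **synchronizing** if any two states have paths to a common state that carry the same string. Examples include Markov chains of any order with positive transitions. They also include flip-flop sources, in which a write token is always possible and overwrites the state.

**Proposition 2.3.** *For a synchronizing source, $H_{R,G}=H_R$ for all $R\ge0$ and $G\ge1$.*

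*Proof.* The $R$-expansion is also synchronizing, so it has a single phase. Take two of its states that store the same $R$ tokens, and paths from them to a common state that carry the same string. The paths have the same $\lambda_0$-labels, so every potential changes by the same amount along both. The two starting states are therefore equivalent. Hence $\lambda_1$ carries no more information than $\lambda_0$, and by induction neither does $\lambda_G$. ∎

#### 2.3.2 Bounded Dyck Sources

Let the states be the nesting depths $0,\dots,D$ with $D\ge2$. The token $a$ raises the depth and $b$ lowers it, with arbitrary positive probabilities. Then $g_i(z)=z$ is a potential for $R=0$, so $H_{0,1}=H(X_1\mid Z_0)=H_\infty$.

In contrast, $H_R>H_\infty$ for every $R$. An alternating suffix ending in $b$ is compatible with depths 0 and 1, and only depth 1 permits another $b$.

#### 2.3.3 Sources That Need Many Rounds

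**Proposition 2.4.** *For every $D\ge 2$, some source has $H_{0,1}>H_{0,2}>\dots>H_{0,D}$.*

*Proof.* Use states $0,\dots,D$ and a token $c$ that loops at every state. For $1\le r\le D$, the token $a_r$ leads from $r-1$ to $r$, and $b_r$ leads back. For $r\ge2$, the token $a_r$ also loops at $r-2$.

We show by induction that $\lambda_j$ records exactly the token and the block of the starting state in the partition $\{0\},\dots,\{j-1\},\{j,\dots,D\}$. This holds for $j=0$. Assume it for some $j<D$. The indicator of $\{j+1,\dots,D\}$ is then a constant potential for $\lambda_j$. For $r\ge j+2$, compare the two $a_r$-edges and then two $c$-loops. Every potential satisfies
$$g_i(r)-g_{i-1}(r-1)=g_i(r-2)-g_{i-1}(r-2)=g_i(r-1)-g_{i-1}(r-1),$$
so $g_i(r)=g_i(r-1)$. Thus exactly the state $j$ is split off.

After a token $c$, the token $b_{j+1}$ has probability zero in $\{j\}$ and positive probability in $\{j+1,\dots,D\}$. Each split therefore lowers the conditional entropy. ∎

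## 3 The Transformer

We use two models. The first is a fixed-precision transformer. The second is a much larger class, whose size may depend on the length.

### 3.1 Transformer Architecture

Let $\mathbb F$ be a finite set of rationals containing $-1,0,1$. Let $\operatorname{rd}(x)$ be the largest element of $\mathbb F$ that is at most $x$, or $\min\mathbb F$ if there is none.

**Definition 3.1.** A **transformer** has states $\mathbf h^\ell_n\in\mathbb F^d$ for layers $\ell=0,\dots,L$. The state $\mathbf h_n^0$ is a function of $X_n$. A head in layer $\ell$ with window $k\in\{1,2,\dots,\infty\}$ computes a query $q_n$, a key $\kappa_n$ and a value $v_n$ in $\mathbb F^d$ from $\mathbf h_n^{\ell-1}$. It returns
$$\operatorname{rd}\left(\frac{\sum_s w(q_n,\kappa_s)\,v_s}{\sum_s w(q_n,\kappa_s)}\right),\qquad w(q,\kappa)=\operatorname{rd}\bigl(e^{\langle q,\kappa\rangle}\bigr),$$
where $\max(1,n-k)\le s<n$. It returns 0 if the denominator vanishes. The state $\mathbf h_n^\ell$ is a function of $\mathbf h_n^{\ell-1}$ and the outputs of the heads, and $p_n$ is a function of $\mathbf h_n^L$. All position-wise functions are arbitrary and may depend arbitrarily on $n$.

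As in Yang et al. (2025), attention sums are exact and their quotient is rounded. The dependence on $n$ covers every absolute positional encoding. It also covers rotary encodings whose rotated queries and keys are rounded to $\mathbb F$.

A layer is **global** if some head in it has window $\infty$. Let $r_\ell$ be the largest finite window in layer $\ell$, or 0 if there is none. The **reach** of the transformer is $r_1+\dots+r_L$.

### 3.2 Additive Models

**Definition 3.2.** An **$(R,k,M)$-model** at length $N\ge k$ has any number of layers, with states in arbitrary sets. The state $\mathbf h^0_n$ is a function of $n$ and $X_n$. The state $\mathbf h^\ell_n$ is any function of:

- the position $n$;
- the states $\mathbf h^{\ell-1}_{n-r_\ell},\dots,\mathbf h^{\ell-1}_n$, where $\sum_\ell r_\ell\le R$;
- the sums computed by the **wide heads** of layer $\ell$.

A wide head has a window $k'\ge k$, possibly infinite, and computes
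$$\sum_{\max(1,n-k')\le s<n}\phi_s(\mathbf h_s^{\ell-1}),$$
where the $\phi_s$ are arbitrary maps into an abelian group. The prediction $p_n$ is any function of $n$ and the last state at $n$.

A **block** is an interval $(t,e]$ of at most $k$ positions in $[1,N]$. Its **cache** is the tuple of the sums $\sum_{t<s\le e}\phi_s(\mathbf h_s^{\ell-1})$ over all wide heads of all layers. We require that, for each block and each value of $X_{1:t}$, the cache takes at most $2^M$ values.

A model with only global heads has $R=0$ and $k=N$. Two families of examples matter here.

**Softmax Attention.** In a transformer, declare the heads with window at least $k$ to be wide. The output of a head is determined by its query and by the number of occurrences of each triple (key, value coordinate, entry of $\mathbb F$). With $W$ wide heads, each using at most $K$ distinct keys, we may take
$$M=W K d\,|\mathbb F|\log(k+1).\tag{1}$$
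More generally, a fixed model has $M=O(\log k)$ under any rounding rule that depends only on the query and the multiset of key–value pairs.

**Linear Attention.** A linear attention head (Katharopoulos et al., 2020) sums features and outer products of features with values. With $W$ heads of dimension $d$ and $p$-bit integer entries, we may take $M=O(Wd^2(p+\log k))$.

## 4 Characterizing Transformers

Without global layers, the best long-context loss at reach $R$ is $H_R$. Indeed, $p_n$ then depends only on $n$ and $X_{n-R:n}$, and $R$ layers of window 1 can collect these tokens. Our first theorem settles all other cases for finite-state sources.

**Theorem 4.1.** *Fix a finite-state source, $R\ge0$ and $G\ge1$.*

1. *Every transformer with reach at most $R$ and at most $G$ global layers has $\liminf_N\mathcal L_N\ge H_{R,G}$.*
2. *For every $\varepsilon>0$, some such transformer has $\limsup_N\mathcal L_N\le H_{R,G}+\varepsilon$. It consists of $R$ layers of window 1 followed by $G$ global layers, and its dependence on position is ultimately periodic.*

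*Proof.* See §B.2 and §B.3. ∎

The remaining results allow the model to grow with the length. They rest on a simple observation: a prefix sum is the total minus a suffix sum. Applied one layer at a time, this lets us recompute a causal model from the tokens to its right. Write
$$\Gamma_k=H(X_{1:k})-kH_\infty.$$
This quantity is nondecreasing in $k$ and is $o(k)$.

**Lemma 4.2 (Rewinding).** *Fix any source, an $(R,k,M)$-model and a block $(t,e]$. Let $U$ consist of $X_{1:t}$ and the cache of the block. For $t<n\le e$, the prediction $p_n$ is a function of $U$ and $X_{n-R:e}$. Moreover,*
$$\sum_{t<s\le e}I(X_s;U\mid X_{s+1:e})\le M+\Gamma_k,\tag{2}$$
*and for every $j>R$,*
$$\sum_{t+j<n\le e}I\bigl(p_n;X_{n-j:n-R-1}\mid X_{n-R:e}\bigr)\le(j-R)(M+\Gamma_k).\tag{3}$$

*Proof.* Put $R_\ell=r_1+\dots+r_\ell$. All states at positions up to $t$ are functions of $U$. We show by induction on $\ell$ that, for each $n\in(t,e]$, the state $\mathbf h_n^\ell$ is a function of $U$ and $X_{n-R_\ell:e}$. This is clear for $\ell=0$.

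For the step, the hypothesis shows that these data determine $\mathbf h_s^{\ell-1}$ for $n-r_\ell\le s\le e$. The window of a wide head at $n$ contains all of $(t,n-1]$. The sum over that interval is the head's cache entry minus $\sum_{s=n}^e\phi_s(\mathbf h_s^{\ell-1})$, so it is determined. The other terms of the head come from positions up to $t$. This completes the induction.

By the chain rule, the left side of (2) equals
$$I(X_{t+1:e};U)\le I(X_{t+1:e};X_{1:t})+M\le\Gamma_k+M.$$
The last step uses $H(X_{t+1:e}\mid X_{1:t})\ge(e-t)H_\infty$.

By the first claim, the $n$-th term of (3) is at most
$$I(U;X_{n-j:n-R-1}\mid X_{n-R:e})=\sum_{s=n-j}^{n-R-1}I(X_s;U\mid X_{s+1:e}).$$
Each $s$ occurs for at most $j-R$ values of $n$, so (3) follows from (2). ∎

Let $\mathcal P=\sigma(X_n:n\le0)$ and $\mathcal F_R=\sigma(X_n:n\ge-R)$, both completed by null sets.

**Theorem 4.3.** *Fix any source and any $R$. Along every sequence of $(R,k,M)$-models with $k\to\infty$ and $M/k\to0$,*
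$$\liminf\mathcal L_N\ \ge\ H(X_1\mid\mathcal P\cap\mathcal F_R).$$

*Proof.* See §B.4. ∎

The intersection contains $X_{-R:0}$. It also contains the ergodic component of the source, which plays the role of a topic, and the nesting depth of a bounded Dyck source. Each of these can be read off from either side.

Often it contains only $X_{-R:0}$. Suppose that, given $X_{-R:0}$, the product of the laws of $(X_n)_{n<-R}$ and $(X_n)_{n>0}$ is absolutely continuous with respect to their joint law. An almost sure equality between a function of one side and a function of the other then also holds under the product law, so both functions are constant. For such sources, finite-state or not, the bound equals $H_R$ and is attained by local heads alone.

For Markov sources we obtain tight bounds at finite length.

**Theorem 4.4.** *Fix $R$ and a Markov source of order $m\ge R+2$ with positive transition probabilities. There are constants $c_1,c_2,c_3>0$, depending only on the source and $R$, for which the following hold.*

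1. *Every $(R,k,M)$-model has $\mathcal L_N\ge H_R-c_1(M+1)/k$.*
2. *If $H_R>H_\infty$, then for all $M,k\ge c_3$ and $N\ge k$, some $(R,k,M)$-model has $\mathcal L_N\le H_R-c_2\min(1,M/k)$.*
3. *Suppose that distinct contexts in $\Sigma^m$ have distinct next-token distributions, and let $k\to\infty$ with $N\ge k$. Then $\mathcal L_N\to H_\infty$ requires $\liminf M/k\ge H_\infty$, and it is achievable with $M/k\to H_\infty$.*

*Proof.* See §B.5. ∎

For softmax heads this gives a threshold at $\log k$ bits per key.

**Corollary 4.5.** *Take a source as in Theorem 4.4, and fix $\mathbb F$ and $\varepsilon\in(0,1)$. If $Wd=k^{o(1)}$ and each wide head uses at most $k^{1-\varepsilon}$ keys, then $\mathcal L_N\ge H_R-k^{-\varepsilon+o(1)}$. On the other hand, for $k\ge m$, one layer of $m-1$ heads with window $k$ and $k$ keys achieves $\mathcal L_N\le H_\infty+O(1/N)$.*

*Proof.* The first claim follows from (1) and Theorem 4.4.

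For the second, take $\mathbb F=\{-1,0,1\}$ and one-hot values. Let $\beta_s$ be the binary expansion of $s\bmod k$. Head $j$ uses the key $(\beta_s,\mathbf 1-\beta_s)$ and the query $-(\mathbf 1-\beta_{n-j},\beta_{n-j})$. The score is minus the Hamming distance between $\beta_s$ and $\beta_{n-j}$. The weight is therefore 1 at $s=n-j$ and 0 elsewhere in the window. The heads $j=1,\dots,m-1$ thus recover the context. ∎

### 4.1 Outlook

**The Value of Local Attention.** On a finite-state source, adding reach $R$ to a model with $G$ global layers is worth exactly $H_{0,G}-H_{R,G}$ bits per token. Synchronizing sources reward only local heads, while bounded Dyck sources need a global layer to reach the entropy rate. By Proposition 2.4, no fixed number of global layers suffices for all sources. For given $R$ and $G$, it is always optimal to place the local layers first.

**Window Size.** At a fixed cache size, the value of a window decays like $1/k$, whatever the positional encoding. A wide window thus ends up contributing as little as a global head. This agrees in direction with the experiments of Li and Cotterell (2026).

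**Forgetting.** A recurrent machine predicts an order-$m$ source optimally with $m\log|\Sigma|$ bits of state. Lower bounds that only count the states of a streaming algorithm, such as those of Jelassi et al. (2024), therefore give nothing here. By Theorem 4.4, global linear attention without decay generically needs $(1-o(1))NH_\infty$ bits for the same task, at every depth. To see one token further than its short heads, it must spend enough memory to store the whole document.

## 5 Conclusion

We have computed how much local attention lowers the optimal perplexity of a transformer on every finite-state source. We have also shown that the limitation it removes persists at any depth and under any positional encoding. Attention over a long window only accumulates, so its computation can be rewound, and a small cache then retains little that the future does not also reveal. A short window escapes this constraint because it discards old tokens.

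## Limitations

The results concern optimal models, not training, and we report no experiments. The construction in Theorem 4.1 chooses its width and precision after the source and $\varepsilon$. We do not claim that Theorem 4.3 is tight for every source.

Bound (1) grows with the number of distinct keys, so it is vacuous for typical softmax models at typical lengths. Corollary 4.5 shows that this dependence is unavoidable.

Our models exclude distance-dependent decay and forget gates, which are other ways to forget. They also exclude rounding after each addition, which can overwrite an accumulator (Nowak et al., 2026).

## Ethical Considerations

This work is mathematical and uses no data.

## A Additional Background

**Markov Chains.** For a finite-state source there is a $u\ge1$ with the following property. For every $i\ge u$ and every phase $c$, each state of $c$ has a path of length $i$ to each state of $c+i$. Moreover, the total variation distance between the law of $Z_i$ given $Z_0$ and its law given the phase of $Z_0$ tends to zero.

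**Anti-Concentration.** We use the following case of the Kolmogorov–Rogozin inequality (Rogozin, 1961). Consider a sum of independent integer random variables, of which at least $r$ have all point probabilities at most $1-\eta$. Then all point probabilities of the sum are at most $c_0/\sqrt{\eta r}$, where $c_0$ is an absolute constant.

**Information Theory.** We use the inequalities of Gibbs, Pinsker and Fano, the asymptotic equipartition property, and the concavity of mutual information in the input distribution of a fixed channel (Cover and Thomas, 2006). Pinsker's inequality implies that $[0,1]$-valued random variables $f,g$ with finite ranges satisfy
$$\bigl|\mathbb E\operatorname{Cov}(f,g\mid Y)\bigr|\le\sqrt{I(f;g\mid Y)}.\tag{4}$$

## B Proofs

### B.1 Proof of Proposition 2.2

A finer labeling has more potentials, so the relations $\equiv_{\lambda_j}$ only become finer. Once two consecutive relations agree, the edge partition stops changing. This happens within $\nu$ steps.

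Fix $\lambda$. The condition in Definition 2.1 is a linear system $Ag_i=Bg_{i-1}$, where $A$ and $B$ are integer matrices with $\nu$ columns. Let $V_r$ be the space of zeroth terms of complex solutions of period $r$. It is spanned by zeroth terms of integer solutions, and it is computable in time polynomial in $r$ and the size of the graph. It therefore suffices to show that every $V_r$ lies in $\sum_{r'\le2\nu^2}V_{r'}$.

The discrete Fourier transform gives
$$V_r=\sum_{\omega^r=1}\ker(\omega A-B).$$
Let $\rho$ be the rank of $xA-B$ over $\mathbb Q(x)$. Let $\Delta(x)$ be a nonzero minor of order $\rho$, with $\Delta=1$ if $\rho=0$. Its degree is at most $\nu$. Consider a root of unity $\omega$ of order $r'$.

If $\Delta(\omega)=0$, Euler's function satisfies $\varphi(r')\le\nu$. Since $\varphi(r')\ge\sqrt{r'/2}$, we get $r'\le2\nu^2$.

If $\Delta(\omega)\ne0$, Cramer's rule gives $\nu-\rho$ polynomial vectors $v(x)$ of degree at most $\nu$ that satisfy $(xA-B)v(x)=0$ identically and whose values at $\omega$ span $\ker(\omega A-B)$. By interpolation, $v(\omega)$ is a linear combination of the values of $v$ at the $(\nu+1)$-th roots of unity. Hence $\ker(\omega A-B)\subseteq V_{\nu+1}$, and $\nu+1\le2\nu^2$. ∎

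### B.2 Proof of Theorem 4.1, Lower Bound

**Reduction to Counters.** The output of a global head is determined by its query and by the signs of
$$\sum_{s<n}w(q,\kappa_s)\qquad\text{and}\qquad\sum_{s<n}w(q,\kappa_s)(v_{s,i}-\theta),$$
over all $q\in\mathbb F^d$, coordinates $i$ and $\theta\in\mathbb F$. After clearing denominators, these sums have integer increments bounded in absolute value by some integer $A\ge1$.

Let $R_\ell=r_1+\dots+r_\ell$, and let $G_\ell$ count the global layers among the first $\ell$. Put
$$Y_n^\ell=(\mathbf h^\ell_{n-j})_{0\le j\le R-R_\ell},$$
with a dummy state at nonpositive positions. Then $Y_n^0$ is a function of $n$ and $\lambda_0(E_n)$. For $\ell\ge1$, the tuple $Y_n^\ell$ is a function of $n$, of $Y_n^{\ell-1}$ and, if the layer is global, of the signs of finitely many **counters**
$$C_{n-1}=\sum_{s\le n-1}f_s(Y_s^{\ell-1}),\qquad f_s\text{ integer-valued},\quad|f_s|\le A.$$
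Here a global head at position $n-j$ is handled by delaying its increments by $j$ steps.

Call a history $E_{1:n}$ **$(\ell,J)$-simple** if there are functions $F_1,\dots,F_J$ such that every continuation of the path satisfies
$$Y^\ell_{n+i}=F_i\bigl(\lambda_{G_\ell}(E_{n+i})\bigr)\qquad(1\le i\le J).$$
The functions may depend on the history.

**Lemma B.1.** *For all $\ell$ and $J$,*
$$\frac1N\sum_{n\le N}\Pr\bigl[E_{1:n}\text{ is not }(\ell,J)\text{-simple}\bigr]\to0.$$

*Proof.* We use induction on $\ell$, for all $J$ at once. The base case and the step for a layer without global heads are immediate. Suppose that layer $\ell$ is global, and put $\lambda=\lambda_{G_{\ell-1}}$. We use a finite form of the classical dichotomy for additive functionals of Markov chains: a sum either telescopes or spreads out.

Fix integers $D\ge u+J$ and $B\ge1$. Condition on an $(\ell-1,BD)$-simple history $E_{1:n}$. For the next $BD$ steps, the phase is deterministic, and the increment of each counter at each step is a fixed function of the $\lambda$-label of the edge. Cut these steps into $B$ segments of length $D$.

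Fix a counter $C$. Call a time $s\in[n,n+BD-J]$ **good** for $C$ if, over all continuations of $E_{1:s}$, the sign of $C_{s+i}$ is a function of $i$ and $[Z_{s+i}]_\lambda$ for $0\le i<J$. Call all other times in $[n,n+BD)$ bad. If $s$ is good for every counter, then $E_{1:s}$ is $(\ell,J)$-simple.

Consider a segment that starts at time $t$ in phase $c$. Call it **flat** if the sum of its increments along a path of length $D$ starting in $c$ depends only on the endpoints of the path. Otherwise call it **rough**. Which segments are flat is determined by $E_{1:n}$.

*Flat segments.* Fix $E_{1:t}$. For $u\le i\le D$ and $z\in c+i$, let $\gamma_i(z)$ be the sum of the first $i$ increments along a path from $Z_t$ to $z$. Such a path exists. The sum does not depend on the path, because two such paths can be completed by a common suffix.

Any two states of $c+i$ can be reached by paths that differ only in their last $u$ edges. Hence the values of $\gamma_i$ differ by at most $2uA$. Define $g_i=\gamma_i-\min\gamma_i$ on $c+i$, and $g_i=0$ elsewhere. There are at most $\Lambda=(2uA+1)^\nu$ possibilities for $g_i$.

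For $u<i\le D$, consider $g_i(z')-g_{i-1}(z)$. On edges leaving $c+i-1$, it equals the increment of the counter plus a constant. On all other edges it is zero. Since $\lambda$ records the phase, it depends only on the label.

If $g_i=g_{i'}$ with $i<i'$, repeating $g_i,\dots,g_{i'-1}$ therefore gives a potential. In that case $g_i$ is constant on the classes of $\equiv_\lambda$. At most $\Lambda$ indices in $[u,D]$ carry a function that occurs only once. For every other index $i$, and on every continuation,
$$C_{t+i}=C_t+\min\gamma_i+g_i(Z_{t+i})$$
is a function of $[Z_{t+i}]_\lambda$. So at most $u+J+J\Lambda$ times in $[t,t+D)$ are bad.

*Rough segments.* If $|C_t|>AD$, the sign of the counter cannot change within the segment on any continuation. Then at most $J$ of its times are bad. We claim that
$$\Pr\bigl[|C_t|\le AD\bigr]\le\zeta(r),$$
where $r$ is the number of earlier rough segments and $\zeta(r)\to0$. The function $\zeta$ depends only on the source, $A$ and $D$.

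Let $p_*$ be the least edge probability. For each rough segment, fix a pair of endpoints that is joined by two paths with different sums. Call the segment **active** if the walk has these endpoints. Unless the segment is the first one, this has probability at least $p_*^{2D}$ given the history at the start of the preceding segment, because $D\ge u$. Consider only the second, fourth, and subsequent even-numbered rough segments. It follows that the number of active segments before $t$ stochastically dominates a binomial variable with parameters $\lfloor r/2\rfloor$ and $p_*^{2D}$.

Given the states at all segment boundaries, the sums over different segments are independent. The sum over an active segment has all point probabilities at most $1-p_*^D$. The Kolmogorov–Rogozin inequality, applied to each of the $2AD+1$ relevant values of $C_t$, proves the claim.

*Combining the cases.* For each counter, the expected fraction of bad times is at most
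$$\frac{u+J+J\Lambda}{D}+\frac1B\sum_{r<B}\zeta(r).$$
Given $\varepsilon>0$, choose first $D$ and then $B$ so that the sum of these bounds over all counters is at most $\varepsilon$. The choices depend neither on $n$ nor on the history. Removing the conditioning gives
$$\frac1{BD}\sum_{s=n}^{n+BD-1}\Pr\bigl[E_{1:s}\text{ not }(\ell,J)\text{-simple}\bigr]\le\varepsilon+\Pr\bigl[E_{1:n}\text{ not }(\ell-1,BD)\text{-simple}\bigr].$$
Average over $n\le N$, apply the induction hypothesis, and let $\varepsilon\to0$. ∎

**The Loss.** Given an $(L,J)$-simple history $E_{1:n}$, the prediction $p_{n+J}$ is a function of $\lambda_G(E_{n+J})$. Gibbs' inequality and the Markov property give
$$\mathbb E\bigl[-\log p_{n+J}(X_{n+J+1})\bigr]\ge H\bigl(X_{J+1}\mid\lambda_G(E_J),Z_0\bigr)-\Pr\bigl[E_{1:n}\text{ not }(L,J)\text{-simple}\bigr]\log|\Sigma|.$$
By Lemma B.1, $\liminf_N\mathcal L_N\ge H(X_{J+1}\mid\lambda_G(E_J),Z_0)$ for every $J$. As $J\to\infty$, replacing $Z_0$ by its phase changes this entropy by $o(1)$. That phase is determined by $\lambda_G(E_J)$, so the entropy tends to $H_{R,G}$. ∎

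### B.3 Proof of Theorem 4.1, Upper Bound

**Primitives.** We choose $d$ and $\mathbb F$ large enough for the construction, and we keep all computed data in the state. A head with query 0 attends uniformly. With window 1 it copies the previous value, so $R$ such layers provide $X_{n-R:n}$ for $n>R$.

With window $\infty$ and integer values, the output is negative exactly when the sum of the values is negative. Adding $-\theta$ to the value at position 1 compares the sum with $\theta$. One global layer can therefore do two things:

- read the exact value of a counter that stays in a known bounded range;
- read a fixed prefix $X_{1:n'}$ at all later positions, using one counter for each position $s\le n'$ and each token.

**A Known Initial Phase.** Fix a phase $c$ and condition on $Z_0\in c$. We claim that for every $j\le G$ and $\eta>0$ there are an integer $n_j$ and a transformer with $R$ local layers followed by $j$ global layers, with the following property. With probability at least $1-\eta$, it computes $\lambda_j(E_n)$ at every $n>n_j$.

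For $j=0$, take $n_0=R$. The phase of $Z_{n-1}$ is $c+n-1$, a periodic function of the position.

For the step, start from the transformer for $j$ with error $\eta/2$. Choose a finite set of potentials for $\lambda_j$ that is closed under shifts and whose zeroth terms separate the classes of $\equiv_{\lambda_j}$. It suffices to compute $g_{n-1}(Z_{n-1})$ for each $g$ in this set.

At every $s>n_j$, add $g_s(Z_s)-g_{s-1}(Z_{s-1})$ to a counter. This increment is computed from $\lambda_j(E_s)$ and a periodic function of $s$. When the lower layers succeed, the counter seen at $n>n_j$ equals
$$g_{n-1}(Z_{n-1})-g_{n_j}(Z_{n_j}).$$
It is bounded, so the new layer can read it. It remains to find the offset $g_{n_j}(Z_{n_j})$.

Let $P$ be a common multiple of the periods of the potentials and of the components. Almost surely, the states $Z_{n_j+Pi}$ for $i\ge0$ visit all of the phase $c+n_j$. For large $n_{j+1}$, they do so by time $n_{j+1}$ with probability at least $1-\eta/2$. The least value of the counter at those times is then
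$$\min_{z\in c+n_j}g_{n_j}(z)-g_{n_j}(Z_{n_j}),$$
which reveals the offset. This least value is a function of $X_{1:n_{j+1}}$, which the same layer can read. This proves the claim.

Let $T_c$ be the transformer for $j=G$. Let it predict
$$(1-\eta)\Pr\bigl[X_{n+1}=\cdot\mid\lambda_G(E_n)\bigr]+\eta/|\Sigma|,$$
using its computed label. It predicts the uniform distribution when $n\le n_G$ or the label is invalid. Let $H^{(c)}$ be the average over one period in $n$ of $H(X_{n+1}\mid\lambda_G(E_n),Z_0\in c)$. Given $Z_0\in c$, the limit superior of the loss of $T_c$ is at most
$$H^{(c)}-\log(1-\eta)+\eta\log(|\Sigma|/\eta).$$
Since the label determines the initial phase, $\sum_c\pi(c)H^{(c)}=H_{R,G}$.

**An Unknown Initial Phase.** Let $\mu_c$ be the law of $(X_n)_{n\ge1}$ given $Z_0\in c$. Each $\mu_c$ is invariant and ergodic under the $P$-fold shift. By the ergodic theorem, block frequencies in a long enough prefix identify the law among these finitely many candidates, with error at most $\eta$.

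For each law, choose among the phases that have it a phase $c^*$ with least $H^{(c^*)}$. Run all the $T_c$ in parallel, read the prefix in the first global layer, and output the prediction of $T_{c^*}$ for the identified law. Predict uniformly until the prefix is complete.

If $\mu_c=\mu_{c^*}$, the loss of $T_{c^*}$ is the same under both conditions, and $H^{(c^*)}\le H^{(c)}$. Hence
$$\limsup_N\mathcal L_N\le H_{R,G}-\log(1-\eta)+2\eta\log(|\Sigma|/\eta).$$
This is below $H_{R,G}+\varepsilon$ for small $\eta$. All dependence on position in the construction is ultimately periodic. ∎

### B.4 Proof of Theorem 4.3

Let $Q_n$ be the prediction of the model on the input $X_{-n+1:0}$, and let $\bar Q=\frac1N\sum_{n\le N}Q_n$. This is a $\mathcal P$-measurable random distribution on $\Sigma$. By stationarity and Jensen's inequality,
$$\mathcal L_N\ge\mathbb E\bigl[-\log\bar Q(X_1)\bigr].$$

Pass to a subsequence along which $\mathcal L_N$ tends to its limit inferior and $\bar Q$ converges weakly in $L^2$ to some $Q$. Then $Q$ is again a $\mathcal P$-measurable random distribution. The functional $Q\mapsto\mathbb E[-\log Q(X_1)]$ is convex, and it is lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, and
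$$\liminf\mathcal L_N\ge\mathbb E\bigl[-\log Q(X_1)\bigr].$$
By Gibbs' inequality, it remains to show that $Q$ is $\mathcal F_R$-measurable.

Fix $a\in\Sigma$, $j>R$ and a $[0,1]$-valued function $f$ of $X_{-j:j}$. For $b\ge j$, put
$$\tau_b=\sup_{b'\ge b}\bigl\|\mathbb E[f\mid X_{-R:b'}]-\mathbb E[f\mid\mathcal F_R]\bigr\|_1.$$
Martingale convergence gives $\tau_b\to0$.

Partition $[1,N]$ into at most $2N/k$ blocks. Consider a position $n$ in a block $(t,e]$ with $t+j<n\le e-b$, and let $\iota_n$ be the corresponding term of (3). Given $X_{-R:e-n}$, the variable $f$ is a function of $X_{-j:-R-1}$. Stationarity and (4) therefore give
$$\bigl|\mathbb E\bigl[Q_n(a)\,(f-\mathbb E[f\mid X_{-R:e-n}])\bigr]\bigr|\le\sqrt{\iota_n}.$$
Each block contains at most $j+b$ other positions. Average over $n$, and apply (3) and the concavity of the square root:
$$\bigl|\mathbb E\bigl[\bar Q(a)\,(f-\mathbb E[f\mid\mathcal F_R])\bigr]\bigr|\le\sqrt{\frac{2j(M+\Gamma_k)}{k}}+\tau_b+\frac{2(j+b)}{k}.$$
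Let $k\to\infty$ and then $b\to\infty$. We obtain
$$0=\mathbb E\bigl[Q(a)(f-\mathbb E[f\mid\mathcal F_R])\bigr]=\mathbb E\bigl[(Q(a)-\mathbb E[Q(a)\mid\mathcal F_R])\,f\bigr].$$
The functions $f$ span a dense subspace of $L^2$. Hence $Q(a)=\mathbb E[Q(a)\mid\mathcal F_R]$ almost surely. ∎

### B.5 Proof of Theorem 4.4

Let $p_*$ be the least transition probability, and put $b=m-R-1$. For an order-$m$ source, $\Gamma_k\le m\log|\Sigma|$.

**Part 1.** Take a block $(t,e]$ and a position $n$ with $t+m\le n\le e$. Write
$$A=X_{n-m+1:n-R-1},\qquad B=X_{n-R:n},\qquad F=X_{n+1:e}.$$
Given $(A,B)$, the prediction $p_n$ is independent of all later tokens. By Gibbs' inequality and data processing,
$$\mathbb E\bigl[-\log p_n(X_{n+1})\bigr]\ge H(X_{n+1}\mid B,p_n)\ge H_R-I(A;p_n\mid B).$$

The probability of $F$ given $(A,B)$ is a product of transition probabilities, and at most $b$ of its factors depend on $A$. Thus $\Pr[F\mid A,B]\ge p_*^b\Pr[F\mid B]$. By Bayes' rule,
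$$\Pr[A\mid B,F]\ge p_*^b\Pr[A\mid B].$$
So the law of $A$ given $(B,F)$ is a mixture in which its law given $B$ has weight $p_*^b$. Given $B$, the channel from $A$ to $p_n$ does not depend on $F$. Mutual information is nonnegative and concave in the input law, so
$$I(A;p_n\mid B,F)\ge p_*^b\,I(A;p_n\mid B).$$

Now apply (3) with $j=m-1$. Bound the loss at the fewer than $m$ remaining positions of each block below by zero. Summing over a partition into at most $2N/k$ blocks gives
$$\mathcal L_N\ge H_R-\frac2k\Bigl(b\,p_*^{-b}\bigl(M+m\log|\Sigma|\bigr)+m\log|\Sigma|\Bigr).$$

**Part 2.** Let $K=\min(k,\lfloor M/\log|\Sigma|\rfloor)$, and identify $\Sigma$ with $\mathbb Z_{|\Sigma|}$. Use one wide head with window $k$ and group $\mathbb Z_{|\Sigma|}^K$. A position congruent to $i\in\{1,\dots,K\}$ modulo $k$ contributes its token in coordinate $i$. All other positions contribute zero.

Each window contains each residue at most once. A position with residue in $\{m,\dots,K\}$ therefore knows the full context and incurs loss $H_\infty$. These positions make up a fraction at least $(K-m+1)/(2k)$ of $[1,N]$. Every other position $n>R$ incurs loss $H_R$ by using $X_{n-R:n}$. Hence
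$$\mathcal L_N\le H_R-(H_R-H_\infty)\frac{K-m+1}{2k}+\frac{R\log|\Sigma|}{k}.$$
This gives the claim once $M$ and $k$ exceed a constant.

**Part 3, Necessity.** Suppose that $\mathcal L_N\to H_\infty$. The excess of the expected loss over $H_\infty$ is nonnegative at every position. Disjoint blocks of length exactly $k$ cover at least half of $[1,N]$, so one of them, $(t,e]$, has average excess $o(1)$.

For $n\ge m$, the excess is the expected Kullback–Leibler divergence from the true next-token distribution to $p_n$. There are finitely many contexts, and their distributions are distinct. By the inequalities of Pinsker and Markov, choosing the one nearest to $p_n$ recovers the context with error probability $o(1)$, on average over $t+m\le n\le e$.

The context contains $X_{n-R-1}$. Fano's inequality then shows that $H(X_{n-R-1}\mid p_n)$ is $o(1)$ on average. By Lemma 4.2,
$$I(X_{n-R-1};U\mid X_{n-R:e})\ge H(X_{n-R-1}\mid X_{n-R:e})-H(X_{n-R-1}\mid p_n).$$
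By stationarity, the first term on the right is at least $H_\infty$. Summing over $n$ and applying (2) gives
$$M+\Gamma_k\ge(k-m)(H_\infty-o(1)).$$

**Part 3, Sufficiency.** We use the standard method of random binning. Fix $\eta>0$. For large $k$, the equipartition property gives a set $\mathcal T\subseteq\Sigma^k$ of probability at least $1-\eta$ and size at most $2^{k(H_\infty+\eta)}$. Put $M=\lceil k(H_\infty+2\eta)\rceil$. Use one wide head with window $k$ and group $\mathbb Z_2^M$, and choose the values $\phi_s(a)$ independently and uniformly.

At position $n$, the window holds a string of length $\min(k,n-1)$. The model searches the prefixes of that length of members of $\mathcal T$ for one that has the observed sum. Two distinct strings have the same sum with probability $2^{-M}$. The search therefore fails to recover the window with probability at most $\eta+2^{-\eta k}$. Fix the $\phi_s$ so that this bound holds on average over $n\le N$.

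Predict from the decoded context and the current token, and mix in the uniform distribution with weight $\eta$. Then
$$\mathcal L_N\le H_\infty-\log(1-\eta)+\bigl(\eta+2^{-\eta k}+m/N\bigr)\log(|\Sigma|/\eta).$$
Letting $\eta\to0$ slowly enough as $k\to\infty$ gives $\mathcal L_N\to H_\infty$ and $M/k\to H_\infty$. ∎
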